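\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lW}{\overline{\bm W}}
\newcommand{\lw}{\overline{\bm w}}
\newcommand{\lY}{\overline{Y}}
\newcommand{\Rev}{\mathcal{R}^{\mathrm{eval}}}
\newcommand{\Rle}{\mathcal{R}^{\mathrm{learn}}}
\newcommand{\aev}{\alpha^{\mathrm{eval}}}
\newcommand{\ale}{\alpha^{\mathrm{learn}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\expit}{expit}

\begin{document}

\title{\bf The Statistical Cost of Feedback in Policy Evaluation and Learning with Spatio-temporal Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
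\maketitle

\begin{abstract}
Dynamic policies are useful because they react to outcomes. Under unknown interference, however, existing guarantees based on additive weights require the continuation value of every policy to be of low order in the treatments, and this fails for reactive policies even when the outcomes are additive. We determine what can be learned from one series of $T$ periods and $n$ units when low order is assumed of the outcomes themselves. For additive outcomes and a two-period policy with any continuous feedback rule $f$, the minimax error for $n^{k+1}\ll T\ll n^{k+2}$ converges to the error of the best approximation of $f$ by a polynomial of degree $k$. Threshold rules require exponentially many periods. For logistic policies with slope $\kappa\ge2$ over $M$ periods and interactions of order $\beta$, evaluation and learning to accuracy $\epsilon$ take $n^{\alpha}$ periods, where $\alpha$ equals $(\beta\kappa)^{M-1}\{\beta+\log(1/\epsilon)\}$ up to factors that depend only on $M$. A new weighting estimator attains this bound. Finally, for additive outcomes with finite memory, we find the exact accuracy at which long horizons become intractable. If $m^\ast$ is the largest root of $m=\tanh(\kappa m)$, the evaluation exponent is bounded in $M$ for $\epsilon>m^\ast$ and exponential in $M$ for $\epsilon<m^\ast$.
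\end{abstract}

\section{Introduction}

Methods for choosing treatment rules from data are well developed for independent units, both for a single decision \citep{kitagawa2018,athey2021} and for a sequence of decisions \citep{murphy2003}. When each of $n$ units may affect all the others, inverse probability weighting (IPW) has to reweight an entire treatment vector, and its variance is exponential in $n$. If the network is unknown, the usual remedy is to assume that outcomes are additive in the treatments or contain only interactions of low order. Truncated weights are then unbiased and have polynomial variance \citep{swaminathan2017,cortez2023,zhang2023}.

\citet{zhou2026} recently extended this remedy to dynamic policies and a single spatio-temporal series whose effects may change arbitrarily over time. Their sequential additive model (their Assumption~4) requires each continuation value of each candidate policy to be of low order in the preceding treatment vector. This restricts the policies as much as the outcomes. Suppose that every outcome equals the average current treatment, and that a unit is treated whenever its last outcome lies in the upper half of its range. The outcomes are additive, but the continuation value is the majority function, which has interactions of order $n$ when $n$ is odd. Reacting to outcomes in this way is the main reason to use a dynamic policy. In their study of aid in Iraq, for instance, the rule learned for explosive attacks puts its largest coefficient on the attacks of the previous week.

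It has thus remained open whether low-order outcomes make such policies learnable, and at what cost. \citet{zhou2026} also ask whether the rapid growth of the variance with the length of the policy can be avoided. In this paper, we answer both questions in their design-based framework, placing the low-order assumption on the outcomes and covariates alone (Section~\ref{sec:setting}).

We first show that the cost of feedback is governed by polynomial approximation of the rule (Section~\ref{sec:evaluation}). Over two periods, each additional factor of $n$ in the length of the series buys exactly one polynomial degree, and the minimax error converges to the best approximation error with constant one. For threshold rules, additivity helps only in the last period, and the required length is of order $n2^{n(M-1)}$.

We then turn to the logistic policies over which \citet{zhou2026} optimize (Section~\ref{sec:learning}). For every horizon $M$, we determine how the exponent of $n$ depends on the slope, the order of interaction, and the accuracy, for both evaluation and learning. The upper bound requires new weights, because raising the order of the existing weights can increase their bias. Finally, we show that the horizon can be removed from the exponent above an explicit critical accuracy and cannot be removed below it (Section~\ref{sec:horizon}). The critical accuracy is zero precisely when the slope is at most one.

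\paragraph{Related Literature}
We use the design-based approach to time series of \citet{bojinov2019}, \citet{papadogeorgou2022}, and \citet{zhou2026}. The single-period weights in Lemma~\ref{lem:weights} are known \citep{swaminathan2017,cortez2023,zhang2023}. \citet{loomba2026} give a general account of them and interpret their bias as a Taylor remainder. In these single-period problems, the target assignment does not depend on counterfactual outcomes. To our knowledge, no minimax theory has been available for low-order models when it does.

Other work on sequential interference obtains tractability from a parametric model on a known graph with a Dobrushin condition \citep{paschalidis2026} or from online experimentation \citep{gleich2026}. For partially observed decision processes, \citet{hu2023} truncate importance weights under a mixing assumption, and \citet{jajoo2026} proves a lower bound that is exponential in the horizon. We also truncate in Section~\ref{sec:horizon}, but we do not assume that the target policy mixes. The closest statistical analogue of our problem is the random coefficients model with regressors of limited variation, where recovering the distribution of the coefficients is severely ill-posed \citep{gaillac2022}. Here the regressor is a treated fraction, whose variation shrinks as $n^{-1/2}$.

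Our proofs borrow several ideas. The duality between moment matching and polynomial approximation is standard in functional estimation \citep{lepski1999,cai2011}, and polynomial methods have been applied to bandit evaluation with unknown propensities \citep{ma2022}. Hiding inputs behind random positions and signs comes from the pattern matrix method \citep{sherstov2011}. Our weights control the error of a composition in the spirit of the robust polynomials of \citet{sherstov2013}. Degrees that multiply across layers also arise in the approximation of neural networks \citep{goel2017}.

\section{The Problem Formulation}\label{sec:setting}

This section describes the data, the policies, and the criteria by which we compare procedures.

\subsection{Data Structure and Assumptions}

There are $n\ge2$ units and $T$ periods. We code the treatment as $W_{ti}\in\{-1,1\}$, with $1$ meaning treated, and write $\bm W_t$ for the treatment vector and $\lW_t=(\bm W_1,\dots,\bm W_t)$ for the path. An \emph{environment} is a fixed collection of potential outcomes $Y_{ti}(\lw_t)\in[-1,1]$ and potential covariates $\bm X_{ti}(\lw_{t-1})\in[-1,1]^p$. The first covariate is the lagged outcome $Y_{t-1,i}$, where $Y_{0i}$ is a baseline value. We observe the treatments, outcomes, and covariates along the realized path, and let $\lY_t=n^{-1}\sum_iY_{ti}$. The policy length is $M\ge2$.

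\begin{assumption}[Assignment mechanism]\label{as:design}
Given the environment and the past, $W_{t1},\dots,W_{tn}$ are independent. Their means $e_{ti}$ are known functions of the observed history and satisfy $|e_{ti}|\le1-\eta$ for some $\eta\in(0,1]$.
\end{assumption}

\begin{assumption}[Low-order outcomes]\label{as:order}
For each $t\ge M$ and each $\lw_{t-M}$, the outcomes $Y_{ti}$ and the coordinates of $\bm X_{ri}$, $t-M<r\le t$, are polynomials of total degree at most $\beta$ in $(\bm w_{t-M+1},\dots,\bm w_t)$.
\end{assumption}

Assumption~\ref{as:order} does not refer to any policy. Its coefficients may vary freely over units and periods and may depend on all earlier treatments. The case $\beta=1$ is the additive model. If the degree is at most $\beta$ in each period separately, the assumption holds with $M\beta$ in place of $\beta$.

\subsection{Feedback Policies and their Value}

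A policy is a sequence $\pi=(f_1,\dots,f_M)$ of rules $f_s:[-1,1]^p\to[-1,1]$, listed in calendar order. In the window that ends at $t$, the policy takes over from the observed path $\lW_{t-M}$. In period $r=t-M+s$ it draws the treatments independently with means $f_s(\bm X_{ri})$, where the covariates are those generated by its own earlier decisions. Let $V_t(\pi)$ be the resulting expectation of $\lY_t$. As in \citet{zhou2026}, the policy value is
\[
V(\pi)=\frac1{T'}\sum_{t=M}^TV_t(\pi),\qquad T'=T-M+1 .
\]
We write $f_s(y)$ when a rule uses only the lagged outcome $y$.

\subsection{Minimax Criteria}

For a policy $\pi$ and a class $\Pi$, define
\[
\Rev(\pi)=\inf_{\hat V}\sup\E|\hat V-V(\pi)|,\qquad
\Rle(\Pi)=\inf_{\hat\pi}\sup\E\Big[\sup_{\pi\in\Pi}V(\pi)-V(\hat\pi)\Big].
\]
The infima are over all estimators and all learning procedures with values in $\Pi$, and the outer suprema are over the environments satisfying Assumption~\ref{as:order}. Both risks are computed under the fair-coin design $e_{ti}=0$, so our lower bounds owe nothing to confounding or poor overlap. Let $T_n$ be the smallest $T\ge M$ for which $\Rev(\pi)\le\epsilon$. The \emph{evaluation exponent} is
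\[
\aev(\pi,\epsilon)=\limsup_{n\to\infty}\frac{\log T_n}{\log n},
\]
and the \emph{learning exponent} $\ale(\Pi,\epsilon)$ is defined in the same way from $\Rle(\Pi)$. Our lower bounds on these exponents also hold for the limit inferior.

\section{Policy Evaluation}\label{sec:evaluation}

We begin with the existing weights and then determine the minimax risk in two basic cases.

\subsection{Additive weights under feedback}

We identify a function on $\{-1,1\}^n$ with its multilinear extension. For $\bm x\in\mathbb C^n$, the additive IPW weight of order $D$ in period $r$ is
\[
\rho_r^{(D)}(\bm x)=\sum_{S\subseteq\{1,\dots,n\},\,|S|\le D}\ \prod_{i\in S}\frac{(x_i-e_{ri})(W_{ri}-e_{ri})}{1-e_{ri}^2}.
\]
For $\bm x\in[-1,1]^n$, this is the weight used by \citet{zhou2026} for a policy with means $\bm x$.

\begin{lemma}[Additive weights]\label{lem:weights}
Suppose that Assumption~\ref{as:design} holds. Let $\bm x$ and a multilinear polynomial $F$ of degree at most $D$ be determined by $\lW_{r-1}$, with $\|\bm x\|_\infty\le a$. Then $\E[\rho_r^{(D)}(\bm x)F(\bm W_r)\mid\lW_{r-1}]=F(\bm x)$, and
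\[
|\rho_r^{(D)}(\bm x)|\le\{1+n(a+1)/\eta\}^D,\qquad
\E\big[|\rho_r^{(D)}(\bm x)|^2\mid\lW_{r-1}\big]\le\{1+n(a+1)^2/\eta\}^D .
\]
\end{lemma}

For $f:[-1,1]\to[-1,1]$, let $\pi_f$ be the two-period policy that first treats every unit and then uses the means $f(Y_{t-1,i})$. The natural estimator of its value averages
\begin{equation}\label{eq:naive}
\rho_{t-1}^{(k)}(\bm 1)\,\rho_t^{(1)}\big(f(\bm Y_{t-1})\big)\,\lY_t
\end{equation}
over $t$, where $f$ is applied to each coordinate.

\begin{remark}[Raising the order need not reduce the bias]\label{rmk:taylor}\rm
Let $Y_{ti}=n^{-1}\sum_jw_{tj}$ for all $t\ge1$ and $i$, and use the fair-coin design. Let $B_n(u)$ be the expectation of $f(n^{-1}\sum_jW_j)$ when the $W_j$ are independent signs with mean $u$. Then \eqref{eq:naive} has mean $\sum_{j\le k}B_n^{(j)}(0)/j!$, as in \citet{loomba2026}. Since $B_n$ is the Bernstein polynomial of $f$, this mean tends to $\sum_{j\le k}f^{(j)}(0)/j!$ for smooth $f$. For $f(y)=\tanh(\kappa y)$ and $k\in\{1,2\}$, the limit is $\kappa$, whereas the true value is $\tanh\kappa$. If $\kappa>\pi/2$, the Taylor series has radius of convergence below one, so the limit is unbounded in $k$.
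\end{remark}

\subsection{The exact risk over two periods}

Our remedy is to approximate the rule itself. Write $\|\cdot\|$ for the supremum norm on $[-1,1]$, and let
\[
E_k(f)=\min_{\deg P\le k}\|f-P\|,\qquad E_k(\mathcal F)=\sup_{f\in\mathcal F}E_k(f).
\]
Let $\hat V_k(f)$ be the average of \eqref{eq:naive} with $f$ replaced by the minimizing polynomial. The first theorem shows that no estimator improves on it.

\begin{theorem}[Exact minimax risk]\label{thm:two}
Let $M=2$, $\beta=1$, and $k\ge1$. Suppose that $n\to\infty$ with $T/n^{k+1}\to\infty$ and $T/n^{k+2}\to0$.
\begin{enumerate}
\item[(a)] For every continuous $f:[-1,1]\to[-1,1]$,
\[
\Rev(\pi_f)\longrightarrow E_k(f).
\]
Under any design satisfying Assumption~\ref{as:design}, $\hat V_k(f)$ has worst-case error at most $E_k(f)+o(1)$.
\item[(b)] Let $\mathcal F=-\mathcal F$ be a set of such functions that is compact in $\|\cdot\|$, and let $\Pi=\{\pi_f:f\in\mathcal F\}$. Then
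$E_k(\mathcal F)-o(1)\le\Rle(\Pi)\le2E_k(\mathcal F)+o(1)$.
\end{enumerate}
\end{theorem}

The limiting risk is therefore a step function of $\log T/\log n$. In particular, $\pi_f$ can be evaluated consistently from polynomially many periods if and only if $f$ is a polynomial. For a rule with a kink, such as $|y|$, the quantity $E_k(f)$ is of order $1/k$, and accuracy $\epsilon$ takes $n^{\Theta(1/\epsilon)}$ periods.

To see why approximation enters, suppose that the first outcome is approximately $b_t$ times the average treatment. The policy then reacts through $f(b_t)$, so its value depends on the distribution of $b_t$ over time. The observed average treatment is of order $n^{-1/2}$, and so the $j$-th moment of $b_t$ leaves a trace of order $n^{-j/2}$ in the data. Linking this trace to the effect of the second treatment costs another factor of $n^{-1/2}$. With $T\ll n^{k+2}$, only the moments up to order $k$ are visible.

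\subsection{Threshold rules}

A jump cannot be approximated uniformly by polynomials, and the cost of a threshold rule is exponential. Let $\pi^\pm$ treat every unit for $M-1$ periods and then assign $\pm\sign(Y_{t-1,i})$. Both are deterministic linear policies of the kind studied by \citet{zhou2026}.

\begin{theorem}[Minimax rate for threshold rules]\label{thm:threshold}
Let $\beta=1$, $n\ge11$, and $T'\ge1024$, and put $r_{n,T}=\min\{1,(n2^{n(M-1)}/T')^{1/2}\}$. Then both $\Rev(\pi^+)$ and $\Rle(\{\pi^+,\pi^-\})$ lie between $r_{n,T}/128$ and $4\sqrt M\,r_{n,T}$.
\end{theorem}

The upper bound uses standard IPW in the first $M-1$ periods. Hence a single threshold decision removes the whole benefit of additivity in every period before it. Theorems~\ref{thm:two} and~\ref{thm:threshold} are proved in Appendix~\ref{a:evaluation}.

\section{Policy Learning}\label{sec:learning}

We now allow any horizon and any order of interaction. Let $\Pi_\kappa$ be the class of logistic policies
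\[
f_s(\bm x)=\tanh(\bm\gamma_s^\top\bm x),\qquad\|\bm\gamma_s\|_1\le\kappa,\qquad s=1,\dots,M,
\]
and let $\pi_\kappa\in\Pi_\kappa$ use the rule $\tanh(\kappa y)$ in every period. Since $2\expit(v)-1=\tanh(v/2)$, the stochastic class of \citet{zhou2026} with tuning parameter $k$ lies between $\Pi_{k/2}$ and $\Pi_{kp/2}$.

\subsection{Weights for logistic policies}

If we replaced each rule by a single polynomial, the early rules would need very high precision, since later decisions amplify their errors. We instead split the rule into blocks of increasing degree and limit the total degree used by all units together.

Let $\kappa\ge2$, and expand $\tanh(\kappa u)=\sum_{l\ge0}a_l\mathsf T_l(u)$ in Chebyshev polynomials on $[-1,1]$. With $L=\lceil3\kappa\rceil$, define
\begin{equation}\label{eq:blocks}
\phi_j(u)=\sum_{l\ge0}\Big(1-\frac{|l-jL|}{L}\Big)_+a_l\mathsf T_l(u),\qquad
\varphi(z,u)=\sum_{j\ge0}z^j\phi_j(u).
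\end{equation}
Thus $\varphi(1,u)=\tanh(\kappa u)$. Given an accuracy $\epsilon$, put $\ell=\lceil\log_2(16/\epsilon)\rceil$ and define, backward in $s$,
\begin{equation}\label{eq:degrees}
D_M=\beta,\qquad J_s=12D_s+\ell,\qquad D_{s-1}=\beta L(D_s+J_s).
\end{equation}
For a policy in $\Pi_\kappa$, let $\bm u_{ts}$ have coordinates $\bm\gamma_s^\top\bm X_{t-M+s,i}/\kappa\in[-1,1]$. Writing $[z^j]$ for the coefficient of $z^j$, our estimator is
\begin{equation}\label{eq:estimator}
\hat V(\pi)=\frac1{T'}\sum_{t=M}^T\lY_t\prod_{s=1}^M\omega_{ts},\qquad
\omega_{ts}=\sum_{j=0}^{J_s}[z^j]\,\rho_{t-M+s}^{(D_s)}\big(\varphi(z,\bm u_{ts})\big).
\end{equation}
It is again a product of one real weight per period, and it requires neither a network nor a fitted outcome model. Given the values of the $\phi_j$, each weight can be computed in $O(nD_sJ_s^2)$ operations by multiplying $n$ truncated power series. To learn a policy, we maximize \eqref{eq:estimator} over a finite grid of coefficients.

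\subsection{Regret analysis}

The next theorem gives a finite-sample guarantee for this procedure and shows that its exponent has the optimal order. Let $\beta_\circ$ be the largest odd integer not exceeding $\beta$, so that $\beta_\circ\ge\beta/2$, and define
\[
\Lambda(\beta)=(\beta\kappa)^{M-1}\{\beta+\log(1/\epsilon)\}.
\]

\begin{theorem}[Sample complexity of logistic policies]\label{thm:logistic}
There are absolute constants $c,C>0$ such that the following hold for all $M\ge2$, $\beta\ge1$, $\kappa\ge2$, and $0<\epsilon\le1/20$.
\begin{enumerate}
\item[(a)] Suppose that Assumptions~\ref{as:design} and~\ref{as:order} hold and that $T'\ge p\,(n/\eta)^{C^M\Lambda(\beta)}$. Then $\E|\hat V(\pi)-V(\pi)|\le\epsilon$ for every $\pi\in\Pi_\kappa$, and the learned policy has expected regret at most $\epsilon$.
\item[(b)] Each of the exponents $\alpha=\aev(\pi_\kappa,\epsilon)$ and $\alpha=\ale(\Pi_\kappa,\epsilon)$ satisfies
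\[
c\,\Lambda(\beta_\circ)\le\alpha\le C^M\Lambda(\beta).
\]
The lower bound holds even if every outcome is known to depend only on the treatments of its own period.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{a:logistic}. Under the sequential additive model of order $\beta$, Lemma~\ref{lem:weights} gives an evaluation exponent of at most $\beta M$, whatever the accuracy. Under feedback, the orders multiply across periods instead of adding. Even for additive outcomes without carryover, the exponent is at least $c\kappa^{M-1}\log(1/\epsilon)$. The slope of a logistic rule, which is usually chosen for computational reasons, thus determines how much data are needed.

\section{Long Horizons}\label{sec:horizon}

We finally ask when the exponent can be kept bounded as $M$ grows. In this section, we take $p=1$ and restrict the environments to those with additive outcomes and memory $K$. That is, $Y_{ti}$ is an affine function of $(\bm w_{t-K+1},\dots,\bm w_t)$ and does not depend on earlier treatments. Its coefficients remain arbitrary across units and periods. Let $m^\ast(\kappa)$ be the largest solution of
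\[
m=\tanh(\kappa m).
\]
This is the spontaneous magnetization of the Curie--Weiss model. It is zero for $\kappa\le1$ and positive for $\kappa>1$.

\begin{theorem}[Critical accuracy]\label{thm:horizon}
Fix $\kappa>0$, $K\ge1$, and $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\epsilon>m^\ast(\kappa)$, there is a constant $A=A(\kappa,K,\epsilon)$ such that, under Assumption~\ref{as:design} and for all $n$ and $M$, the value of $\pi_\kappa$ can be estimated with expected error at most $\epsilon$ whenever $T'\ge(n/\eta)^A$. In particular, $\sup_M\aev(\pi_\kappa,\epsilon)<\infty$.
\item[(b)] If $\epsilon<m^\ast(\kappa)$, there are $c,C>0$, depending only on $\kappa$ and $\epsilon$, such that $c\kappa^M\le\aev(\pi_\kappa,\epsilon)\le C^M$ for all $M\ge2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{a:horizon}. For $\kappa\le1$, every accuracy is attainable from a number of windows that does not depend on the horizon. For $\kappa>1$, the feedback loop can have two stable states, $\pm m^\ast$, and an exponentially small early effect can decide between them. The estimator in part (a) evaluates a damped rule that forgets its past and whose value stays within about $m^\ast$ of the target. Part (b) shows that any fixed improvement on this error requires $n^{c\kappa^M}$ periods for large $n$.

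\section{Conclusion}

Low-order outcomes make a fixed allocation estimable at a polynomial cost, but a policy that reacts to outcomes costs more. We have shown that polynomial approximation of the feedback determines the additional cost. The characterization is exact over two periods, and for logistic policies it gives the order of the exponent at every fixed horizon. In practice, the results favor rules that respond to past outcomes gently or linearly, and they caution against raising the order of the weights while keeping a steep rule.

Several limitations remain. Our upper bounds use known propensity scores. Apart from Theorem~\ref{thm:threshold}, the lower bounds let $n$ grow for fixed $M$, and the bounds in Theorem~\ref{thm:logistic} differ by a factor that is exponential in $M$. The lower bounds also concern the worst case over effects that vary in time, so they do not imply that any particular empirical estimate is wrong. It would be useful to know how much stability of the effects over time is needed to remove the cost of feedback.

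\newpage
\appendix
\begin{center}{\sc\Large Supplementary Appendix}\end{center}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\theproposition}{A.\arabic{proposition}}

\section{Preliminaries}

We use three classical facts. For a polynomial $P$ of degree at most $k$ with complex coefficients, Bernstein's inequalities \citep[Chapter~4]{devore1993} give
\begin{align}
|P'(x)|&\le k\|P\|/\sqrt{1-x^2},&&-1<x<1,\label{eq:B1}\\
|P(z)|&\le(1+2|z|)^k\|P\|,&&z\in\mathbb C.\label{eq:B2}
\end{align}
In \eqref{eq:B2} we have used $|z\pm\sqrt{z^2-1}|\le1+2|z|$. Next, let $\Phi$ be analytic near the disc $|z|\le R$, with $|\Phi|\le a$ on $[-R,R]$ and $|\Phi|\le b$ on the disc. The two-constants theorem for the half-disc \citep[Section~4.3]{ransford1995} gives, for $0<y<R$,
\begin{equation}\label{eq:two}
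|\Phi(iy)|\le a^{\vartheta}b^{1-\vartheta},\qquad\vartheta=1-(4/\pi)\arctan(y/R).
\end{equation}

We also use two elementary observations. The coefficients of an affine function bounded by one on the cube have $\ell_1$ norm at most one. Moreover, suppose that $Z_t$ is determined by $\lW_t$ and $\E Z_t^2\le\sigma^2$. The variables $Z_t-\E[Z_t\mid\lW_{t-M}]$ are uncorrelated at lags $M$ and above, so
\begin{equation}\label{eq:avg}
\E\Big|\frac1{T'}\sum_t\big(Z_t-\E[Z_t\mid\lW_{t-M}]\big)\Big|\le\sigma\sqrt{2M/T'} .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Condition on $\lW_{r-1}$. The functions $\chi_S(\bm w)=\prod_{i\in S}(w_i-e_{ri})$ are orthogonal with squared norms $\prod_{i\in S}(1-e_{ri}^2)$. Hence $\E[\rho_r^{(D)}(\bm x)\chi_S(\bm W_r)]=\chi_S(\bm x)$ for $|S|\le D$, and these functions span the multilinear polynomials of degree at most $D$. The two bounds follow from orthogonality and the inequalities $|W_{ri}-e_{ri}|/(1-e_{ri}^2)\le1/\eta$, $1/(1-e_{ri}^2)\le1/\eta$, and $\sum_{d\le D}\binom nd v^d\le(1+nv)^D$ for $v\ge0$.
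\end{proof}

\section{A general lower bound}

The environments in this section have no carryover, and all covariates other than the lagged outcome are fixed constants. Each rule is therefore a function on $[-1,1]$. Let $q_1,\dots,q_M$ be odd polynomials of degree at most $\beta$ that map $[-1,1]$ into itself. For $\pi=(f_1,\dots,f_M)$ and $x\in[-1,1]$, define
\begin{equation}\label{eq:G}
u_1=xf_1(1),\qquad u_{s+1}=f_{s+1}(q_s(u_s)),\qquad G_\pi(x)=q_M(u_M).
\end{equation}

\begin{proposition}\label{prop:lower}
Let $\pi$ belong to a class $\Pi$ whose rules are equicontinuous. Let $k\ge0$, and let $n\to\infty$ with $T/n^{k+2}\to0$. Then $\liminf\Rev(\pi)\ge E_k(G_\pi)$. If $\Pi$ also contains $(f_1,\dots,f_{M-1},-f_M)$, then $\liminf\Rle(\Pi)\ge E_k(G_\pi)$. Both bounds hold for environments without carryover.
\end{proposition}

Consequently, if $E_k(G_\pi)>\epsilon$, then no subsequence of $T_n/n^{k+2}$ tends to zero, and the corresponding exponent is at least $k+2$. In particular,
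\begin{equation}\label{eq:exponent}
E_k(G_\pi)>\epsilon\ \text{ for all integers }0\le k<k_0\qquad\Longrightarrow\qquad\alpha\ge k_0 .
\end{equation}

\begin{proof}
We bound the Bayes risk under a prior on environments, drawn independently of the treatments. We may assume that $E_k(G_\pi)>0$. Fix $\delta\in(0,1)$.

\medskip\noindent\textbf{Step 1: The prior.}
By Chebyshev's alternation theorem, the error of the best approximation to $G_\pi$ takes the values $\pm E_k(G_\pi)$ alternately at $k+2$ points. A multiple of the divided difference at these points is a signed measure $\nu$ of total variation one that annihilates polynomials of degree at most $k$ and has $\int G_\pi\,d\nu=E_k(G_\pi)$. Define a random pair $(b,\sigma)$ as follows. With probability $\delta$ it equals $(0,0)$. Otherwise $b\sim|\nu|$ and $\sigma=\sign\nu(\{b\})$. Then
\begin{equation}\label{eq:moments}
\E[\sigma b^j]=0\quad(0\le j\le k),\qquad\E[\sigma G_\pi(b)]=(1-\delta)E_k(G_\pi).
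\end{equation}

Choose disjoint groups of units $A_1,\dots,A_M,A_1',\dots,A_M'$, each of size $m=\lfloor\delta n/(2M)\rfloor$. The remaining units form $A_0$, whose share is $\theta\ge1-\delta$. Let $N$ be an integer, fixed in Step~2. Draw a uniform sign $h$. Given $h$, draw the following independently for each window $t=M,\dots,T$:
\begin{itemize}
\item a copy $(b_t,\sigma_t)$ of $(b,\sigma)$;
\item conditionally independent signs $z_{t1},\dots,z_{tN}$ with mean $b_t$ and $z'_{t1},\dots,z'_{tN}$ with mean $h\sigma_t$;
\item independent uniform positions $I_{t1},\dots,I_{tN}\in A_1$ and $I'_{t1},\dots,I'_{tN}\in A_M$.
\end{itemize}
Units in $A_1$ have outcome $1$ in every period, including period $0$. The other outcomes are
\begin{align*}
Y_{t-M+1,i}&=q_1\Big(\frac1N\sum_{l}z_{tl}\,w_{t-M+1,I_{tl}}\Big),&&i\in A_2,\\
Y_{ri}&=q_s\Big(\frac1m\sum_{j\in A_s}w_{rj}\Big),&&i\in A_{s+1},\ 2\le s<M,\ r\ge1,\\
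Y_{ti}&=q_M\Big(\frac1N\sum_{l}z'_{tl}\,w_{t,I'_{tl}}\Big),&&i\in A_0 .
\end{align*}
Outcomes left unspecified at the ends of the series are zero. Units in $A_s'$ have the negative of the outcome of $A_s$, so only $A_0$ contributes to $\lY_t$. Every such environment satisfies Assumption~\ref{as:order} and has no carryover.

\medskip\noindent\textbf{Step 2: The policy values.}
Run any $\pi'=(f_1',\dots,f_M')\in\Pi$ in window $t$, and let $U_s$ be the argument of $q_s$ in period $t-M+s$. Write $\bar z_t$ and $\bar z_t'$ for the averages of the two sets of signs. Given the environment and the past, $U_1$ has mean $\bar z_tf_1'(1)$. For $1<s<M$, the variable $U_s$ has mean $f_s'(q_{s-1}(U_{s-1}))$, and $U_M$ has mean $\bar z_t'f_M'(q_{M-1}(U_{M-1}))$.

With prior probability at least $1-2N^{-1/2}-N^2/m$, the positions are distinct, $|\bar z_t-b_t|\le N^{-1/4}$, and $|\bar z_t'-h\sigma_t|\le N^{-1/4}$. On this event, if $m\ge N$, every $U_s$ has conditional variance at most $1/N$. All the $U_s$ are then within $N^{-1/4}$ of their conditional means with probability at least $1-MN^{-1/2}$, whatever $\pi'$ is. Also, $q_M(h\sigma_tu)=h\sigma_tq_M(u)$, since $q_M$ is odd and $h\sigma_t\in\{-1,0,1\}$. By equicontinuity, we can therefore fix $N$, not depending on $n$ or $T$, such that for all large $n$ and all $t$,
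\begin{equation}\label{eq:value}
\E\sup_{\pi'\in\Pi}\big|V_t(\pi')-\theta h\sigma_tG_{\pi'}(b_t)\big|\le\delta .
\end{equation}

\medskip\noindent\textbf{Step 3: The data do not reveal $h$.}
The data are a function of $\lW_T$ and the signs $\xi_{tl}=z_{tl}W_{t-M+1,I_{tl}}$ and $\xi'_{tl}=z'_{tl}W_{t,I'_{tl}}$, so we may suppose that these are observed. Let $v_t$ be the average treatment of $A_1$ in period $t-M+1$, and let $v_t'$ be that of $A_M$ in period $t$. Given $\lW_T$ and $h$, the vectors $(\bm\xi_t,\bm\xi_t')$ are independent over $t$. Their density with respect to the uniform distribution on $\{-1,1\}^{2N}$ is
\[
p_{t,h}(\bm\xi,\bm\xi')=\E_{b,\sigma}\prod_{l=1}^N(1+bv_t\xi_l)(1+h\sigma v_t'\xi_l')\ \ge\ \delta .
\]
Expand the product into $4^N$ terms. A term depends on $h$ only if it contains an odd number of factors $h\sigma v_t'\xi_l'$. If such a term contains $j$ factors $bv_t\xi_l$, its expectation is a multiple of $\E[\sigma b^j]$, which vanishes for $j\le k$. Hence
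\[
|p_{t,1}-p_{t,-1}|\le2\cdot4^N|v_t|^{k+1}|v_t'| .
\]
The variables $v_t$ and $v_t'$ are independent averages of $m$ fair signs. Bounding the Kullback--Leibler divergence of each window by its $\chi^2$ divergence, the divergence between the laws of the data under $h=1$ and $h=-1$ is at most
\[
4^{2N+1}\delta^{-1}\sum_t\E[v_t^{2k+2}]\,\E[v_t'^2]=O(Tn^{-k-2})=o(1).
\]
By Pinsker's inequality, their total variation distance is $o(1)$.

\medskip\noindent\textbf{Step 4: Evaluation.}
We may assume that $|\hat V|\le1$. Step~3 gives $\E[h\hat V]=o(1)$. By \eqref{eq:moments} and \eqref{eq:value},
\[
\E|\hat V-V(\pi)|\ge\E[hV(\pi)]-\E[h\hat V]\ge(1-\delta)^2E_k(G_\pi)-\delta-o(1).
\]

\medskip\noindent\textbf{Step 5: Learning.}
Negating $f_M$ negates $G_\pi$. Using the policy $(f_1,\dots,f_{M-1},hf_M)$ in \eqref{eq:value}, we obtain
$\E\sup_{\Pi}V\ge(1-\delta)^2E_k(G_\pi)-\delta$. On the other hand,
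\[
\E V_t(\hat\pi)\le\delta+\theta\,\E[h\sigma_tG_{\hat\pi}(b_t)] .
\]
Fix $t$, and add $(b_t,\sigma_t)$ to the data. This pair is independent of $(h,\lW_T)$. Given the pair, the two densities of window $t$ differ by at most $2\cdot4^N|v_t'|$, which has expectation $O(n^{-1/2})$. The laws of the other windows are unchanged. The total variation distance for the enlarged data is therefore still $o(1)$, uniformly in $t$. Since $\sigma_tG_{\hat\pi}(b_t)$ is a function of these data bounded by one, $\E[h\sigma_tG_{\hat\pi}(b_t)]=o(1)$. The expected regret is thus at least $(1-\delta)^2E_k(G_\pi)-2\delta-o(1)$. Letting $\delta\to0$ completes the proof.
\end{proof}

\section{Proofs for policy evaluation}\label{a:evaluation}

\subsection{Proof of Theorem~\ref{thm:two}}

With $q_1(u)=q_2(u)=u$, we have $G_{\pi_f}=f$. A compact $\mathcal F$ is equicontinuous, so Proposition~\ref{prop:lower} gives both lower bounds.

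For the upper bound, let $P$ be the best approximation to $f$, so that $\|P\|\le2$. Given $\lW_{t-2}$, write $\lY_t=a+\bm b^\top\bm w_{t-1}+\bm c^\top\bm w_t$, where $\|\bm c\|_1\le1$. Lemma~\ref{lem:weights} gives
\[
\E\big[\rho_t^{(1)}(P(\bm Y_{t-1}))\lY_t\mid\lW_{t-1}\big]=a+\bm b^\top\bm W_{t-1}+\sum_ic_iP\big(Y_{t-1,i}(\lW_{t-2},\bm W_{t-1})\big).
\]
The right side has degree at most $k$ in $\bm W_{t-1}$. By the lemma again, the $t$-th term of $\hat V_k(f)$ has conditional mean equal to this expression at $\bm W_{t-1}=\bm 1$. Replacing $P$ by $f$ there gives $V_t(\pi_f)$, so the conditional bias is at most $E_k(f)$. The second moment of the term is at most $(1+9n/\eta)^{k+1}$. By \eqref{eq:avg},
\[
\E|\hat V_k(f)-V(\pi_f)|\le E_k(f)+2\{(1+9n/\eta)^{k+1}/T'\}^{1/2},
\]
which proves (a). For (b), note that $|V(\pi_f)-V(\pi_g)|\le\|f-g\|$. Maximize $\hat V_k$ over a finite $\delta$-net of $\mathcal F$. All the biases are at most $E_k(\mathcal F)$, and the finitely many stochastic errors tend to zero in mean. The expected regret is therefore at most $\delta+2E_k(\mathcal F)+o(1)$, and $\delta$ is arbitrary. \qed

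\subsection{Proof of Theorem~\ref{thm:threshold}}

For the upper bounds, multiply $\lY_t$ by the weights of order $n$ in the first $M-1$ periods and by the weight of order one in the last period, each evaluated at the means prescribed by the policy. By Lemma~\ref{lem:weights}, the product has conditional mean $V_t(\pi^\pm)$. Under the fair-coin design, orthogonality bounds its second moment by $(n+1)2^{n(M-1)}$. Now apply \eqref{eq:avg}, and note that the regret of choosing the larger estimate is at most the sum of the two absolute errors. Both risks are also trivially at most $2$.

For the lower bounds, put $\zeta=\min\{1/2,\ (n2^{n(M-1)}/T')^{1/2}/8\}$. Take disjoint groups $A$ and $A'$ of size $m=\lfloor n/4\rfloor\ge n/8$, and let $A_0$ be the remaining units, with share $\theta\ge1/2$. Draw a uniform sign $h$. Independently for each window $t$, draw a uniform sign $b_t$, a sign $c_t$ with conditional mean $h\zeta b_t$, a uniform $\xi_t\in[-1/2,1/2]$, and a uniform $I_t\in A$. Let $d_t$ be the fraction of untreated unit-periods in periods $t-M+1,\dots,t-1$, which is affine in the treatments. For $0<\delta\le1/2$, set
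\[
Y_{t-1,i}=\delta b_t+\xi_td_t\quad(i\in A),\qquad Y_{ti}=c_tw_{t,I_t}\quad(i\in A_0).
\]
Give $A'$ the negative of the outcome of $A$, set unspecified outcomes to zero, and let the other covariates be constant. Under $\pi^\pm$ we have $d_t=0$, and so $V_t(\pi^\pm)=\pm\theta b_tc_t$. Consequently,
\[
\E|V(\pi^+)-\theta h\zeta|\le T'^{-1/2}\le\zeta/16,
\]
where the last step uses $n\ge11$ and $T'\ge1024$.

Condition on $\lW_T$. If the observed $d_t$ is positive, it is at least $1/(nM)$, and deleting $\delta b_t$ from the outcome changes the law of the window by at most $\delta nM$ in total variation. After this deletion, the law of the window does not depend on $h$, because $c_t$ is marginally uniform. The remaining case $d_t=0$ has probability $2^{-n(M-1)}$. We then observe $b_t$ and a sign with mean $h\zeta b_tv_t$, where $v_t$ is the average treatment of $A$ in period $t$. The divergence between signs with means $x$ and $-x$ is at most $3x^2$ for $|x|\le1/2$. The total divergence after the deletions is thus at most
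\[
3T'\zeta^22^{-n(M-1)}/m\le3/8 .
\]
For small $\delta$, Pinsker's inequality shows that the total variation distance between the original laws is below $1/2$. Every guess $\hat h$ of $h$ is then wrong with probability at least $1/4$.

Taking $\hat h=\sign\hat V$ gives $\E|\hat V-V(\pi^+)|\ge\theta\zeta/4-\zeta/16\ge\zeta/16$. A procedure that selects $\pi^{\hat h}$ has expected regret at least $\E[(h-\hat h)V(\pi^+)]\ge\theta\zeta/2-\zeta/8\ge\zeta/8$. Since $\zeta\ge r_{n,T}/8$, the theorem follows. \qed

\section{Proofs for logistic policies}\label{a:logistic}

\subsection{Upper bound}

\begin{lemma}\label{lem:blocks}
For $\kappa\ge2$, the polynomials in \eqref{eq:blocks} satisfy $\deg\phi_j\le(j+1)L$, $\|\phi_0\|\le1$, and $\|\phi_j\|\le8\cdot4^{-j}$. Hence, for $u\in[-1,1]$, the function $\varphi(\cdot,u)$ is analytic on $|z|<4$ and bounded by $9$ on $|z|\le2$.
\end{lemma}

\begin{proof}
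The degree bound is immediate. Let $g(\psi)=\tanh(\kappa\cos\psi)$ and $a=1/(2\kappa)$. On the strip $|\operatorname{Im}\psi|\le a$ we have $|\operatorname{Im}(\kappa\cos\psi)|\le\kappa\sinh a<\pi/4$, so $g$ is analytic and bounded by one there. With $\hat g(l)$ denoting its Fourier coefficients, put
\[
g_j(\psi)=\sum_{l\in\mathbb Z}\Big(1-\frac{|l-jL|}L\Big)_+\hat g(l)e^{il\psi}.
\]
This is the convolution of $g$ with a modulated Fej\'er kernel, so $|g_j|\le1$ on the strip. We have $\phi_0(\cos\psi)=g_0(\psi)$, and $\phi_j(\cos\psi)=g_j(\psi)+g_j(-\psi)$ for $j\ge1$. For $j\ge1$, the function $g_j$ is a polynomial in $v=e^{i\psi}$ that is divisible by $v^{(j-1)L}$ and bounded by one on $|v|=e^a$. The maximum principle gives $|g_j|\le e^{-a(j-1)L}\le4^{1-j}$ on $|v|=1$, because $aL\ge3/2$.
\end{proof}

\begin{lemma}\label{lem:growth}
Let $F$ be multilinear of degree at most $D$, with $|F|\le B$ on $\{-1,1\}^n$. Then $|F(\bm x)|\le2^{11D}B$ for all $\bm x\in\mathbb C^n$ with $\|\bm x\|_\infty\le9$.
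\end{lemma}

\begin{proof}
By multilinearity, $|F|\le B$ on $[-1,1]^n$. Hence the polynomial $g(a,b)=F((a\operatorname{Re}\bm x+b\operatorname{Im}\bm x)/18)$ is bounded by $B$ on $[-1,1]^2$. Applying \eqref{eq:B2} in each variable gives $|F(\bm x)|=|g(18,18i)|\le37^{2D}B\le2^{11D}B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logistic}(a)]
Fix $\pi\in\Pi_\kappa$ and $t$, and condition on $\lW_{t-M}$. Number the periods of the window $1,\dots,M$, and write $\bm w_{<s}=(\bm w_1,\dots,\bm w_{s-1})$. The coordinates of $\bm u_s=\bm u_{ts}$ are polynomials of degree at most $\beta$ in $\bm w_{<s}$, with values in $[-1,1]$. Starting from $Q_M=F_M=\lY_t$, define functions on the cube by
\[
Q_{s-1}(\bm w_{<s})=Q_s\big(\bm w_{<s},\varphi(1,\bm u_s)\big),\qquad
F_{s-1}(\bm w_{<s})=\sum_{j\le J_s}[z^j]F_s\big(\bm w_{<s},\varphi(z,\bm u_s)\big),
\]
using multilinear extensions in the last argument. The $Q_s$ are the continuation values of $\pi$, so $|Q_s|\le1$ and $Q_0=V_t(\pi)$.

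\medskip\noindent\textbf{Step 1: $F_s$ has total degree at most $D_s$.}
This holds for $s=M$. Assume it for $s$, and consider a monomial of $F_s$ with $d$ variables from $\bm w_s$. After the substitution, its coefficient of $z^j$ is a monomial of degree at most $D_s-d$ times a sum of products $\phi_{j_1}(u_{si_1})\cdots\phi_{j_d}(u_{si_d})$ with $j_1+\dots+j_d=j$. Each product has degree at most $\beta L(j+d)$ in $\bm w_{<s}$. For $j\le J_s$, the total degree is at most
\[
D_s-d+\beta L(J_s+d)\le\beta L(J_s+D_s)=D_{s-1}.
\]

\medskip\noindent\textbf{Step 2: The estimator is centered at $F_0$.}
Apply Lemma~\ref{lem:weights} for each $z$ and extract coefficients. This gives
\[
\E[\omega_{ts}F_s(\bm W_{<s},\bm W_s)\mid\bm W_{<s}]=F_{s-1}(\bm W_{<s}).
\]
By iteration, $\lY_t\prod_s\omega_{ts}$ has conditional mean $F_0$.

\medskip\noindent\textbf{Step 3: The bias.}
Let $\delta_s$ be the maximum of $|F_s-Q_s|$ over the cube, so that $\delta_M=0$. Suppose that $\delta_s\le1$. Lemmas~\ref{lem:blocks} and~\ref{lem:growth} give $|F_s(\bm w_{<s},\varphi(z,\bm u_s))|\le2\cdot2^{11D_s}$ for $|z|\le2$. By Cauchy's estimate, the coefficients with $j>J_s$ have absolute sum at most $2\cdot2^{11D_s-J_s}=2^{1-\ell-D_s}$. Evaluation at $\varphi(1,\bm u_s)\in[-1,1]^n$ is an average over the cube, so
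\[
\delta_{s-1}\le\delta_s+2^{1-\ell-D_s}.
\]
The $D_s$ are distinct positive integers. Backward induction therefore gives $\delta_s\le2^{1-\ell}\le\epsilon/8$ for all $s$. In particular, $|F_0-V_t(\pi)|\le\epsilon/8$.

\medskip\noindent\textbf{Step 4: The stochastic error.}
By Lemma~\ref{lem:weights} and Cauchy's estimate, $|\omega_{ts}|\le2(1+10n/\eta)^{D_s}\le(22n/\eta)^{D_s}$. Each term of \eqref{eq:estimator} is thus bounded by $B=(22n/\eta)^{D_1+\dots+D_M}$. From \eqref{eq:degrees}, $D_{M-1}=\beta L(13\beta+\ell)$, and $D_{s-1}\le14\beta LD_s$ for $s\le M-1$. Hence $D_1+\dots+D_M\le C_0^M\Lambda(\beta)$ for an absolute constant $C_0$.

Changing every $\bm\gamma_s$ by at most $\delta$ in $\ell_1$ norm changes each of the $nM$ conditional treatment probabilities by at most $\delta/2$. It therefore changes the value by at most $nM\delta$. Let the grid $\mathcal N$ be a maximal $\delta$-separated set in the metric $\max_s\|\bm\gamma_s-\bm\gamma_s'\|_1$, with $\delta=\epsilon/(4nM)$. A volume comparison gives $|\mathcal N|\le(1+2\kappa/\delta)^{pM}$.

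Within each residue class of $t$ modulo $M$, the centered terms of \eqref{eq:estimator} are martingale differences bounded by $2B$. By the Azuma--Hoeffding bound on their moment generating function, the expected maximum over $\mathcal N$ of the absolute stochastic error is at most
\[
2BM\sqrt{2\log(2|\mathcal N|)/T'} .
\]
Since $n/\eta\ge2$, this is at most $\epsilon/8$ when $T'\ge p(n/\eta)^{C^M\Lambda(\beta)}$ and $C$ is a large absolute constant. The same bound applies to any single policy, so its expected error is at most $\epsilon/4$. The maximizer over $\mathcal N$ has expected regret at most $\epsilon/4+2(\epsilon/8+\epsilon/8)<\epsilon$.
\end{proof}

\subsection{Lower bound}

Let $q(u)=\sin(\beta_\circ\arcsin u)$, which is an odd polynomial of degree $\beta_\circ$. Consider \eqref{eq:G} for $\pi_\kappa$ with $q_1=\dots=q_{M-1}=q$, and write $U(x)=u_M$. Thus
\[
u_1=\mu x,\qquad u_{s+1}=\tanh(\kappa q(u_s)),\qquad\mu=\tanh\kappa\ge0.96 .
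\]
Put $\lambda=U'(0)=\mu(\beta_\circ\kappa)^{M-1}\ge1.92$.

\begin{lemma}\label{lem:approx}
Let $\kappa\ge2$.
\begin{enumerate}
\item[(a)] If $k\le\beta_\circ\lambda/3$, then $E_k(q\circ U)\ge1/10$.
\item[(b)] There are absolute constants $c_1,C_1>0$ such that $E_k(U)\ge c_1e^{-C_1k/\lambda}$ for all $k\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $x_0=1/(2\beta_\circ\lambda)<0.27$, and let $v_s=\mu x_0(\beta_\circ\kappa)^{s-1}$. Then $\beta_\circ v_M=1/2$ and $\sum_{s\le M}(\beta_\circ v_s)^2\le1/3$. For $0\le\beta_\circ u\le1/2$ and $v\ge0$,
\[
\beta_\circ u\{1-(\beta_\circ u)^2/6\}\le\sin(\beta_\circ u)\le q(u)\le\beta_\circ u,\qquad v(1-v^2/3)\le\tanh v\le v .
\]
The upper bounds show that $0\le u_s\le v_s$ at $x=x_0$. The lower bounds then give
\[
q(U(x_0))\ge\frac12\Big\{1-\Big(\frac16+\frac13\Big)\sum_s(\beta_\circ v_s)^2\Big\}\ge\frac5{12}.
\]
Also $q(U(0))=0$. If $\|P-q\circ U\|<1/10$ and $\deg P\le k$, then $P(x_0)-P(0)>1/5$ and $\|P\|\le1.1$. By \eqref{eq:B1}, $1/5<1.2\,kx_0$, that is, $k>\beta_\circ\lambda/3$.

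(b) Write $U=\tanh H$, where $H=H_{M-1}$, $H_1(x)=\kappa q(\mu x)$, and $H_{s+1}=\kappa q(\tanh H_s)$. We first locate a pole of $U$ near the origin. For an odd analytic function $F$, put $F^\ast(y)=-iF(iy)$. This operation commutes with composition. The functions $\tanh^\ast=\tan$ and $q^\ast(y)=\sinh(\beta_\circ\operatorname{arsinh}y)$ have nonnegative Taylor coefficients, and hence so does every $H_s^\ast$. The series for $H^\ast$ converges at $y>0$ as long as all arguments of $\tan$ are below $\pi/2$, and on this interval $H^\ast$ increases from $0$ to $\infty$. Define $y_0<R$ by $H^\ast(y_0)=\pi/2$ and $H^\ast(R)=7/4$. Then $H$ is analytic near the disc $|z|\le R$ and satisfies $|H|\le2$ there, and $H(iy_0)=i\pi/2$. Since $H^\ast(y)\ge\lambda y$, we have $R\le7/(4\lambda)<1$.

We next show that $y_0/R$ is bounded away from one. On $(0,R]$ we have $H^\ast_{s+1}\ge2H_s^\ast$, and so $H_s^\ast/\kappa\le2^{-(M-1-s)}$. This bounds the value of $q^\ast$ at step $s$. It also bounds the value of $\tan$ at that step, because $q^\ast(v)\ge v$. Both $F=\tan$ and $F=q^\ast$ satisfy $vF'(v)/F(v)\le1+F(v)^2$. By the chain rule,
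\[
\frac{yH^{\ast\prime}(y)}{H^\ast(y)}\le\prod_{j\ge0}(1+4^{-j})^2<15,\qquad0<y\le R .
\]
Integrating in $\log y$ gives $\log(R/y_0)\ge\log\{7/(2\pi)\}/15>0$. The exponent $\vartheta$ in \eqref{eq:two} at $y=y_0$ is therefore at least an absolute constant $\vartheta_0>0$.

Let $P$ be the best approximation to $U$, so that $\|P\|\le2$, and put $\Phi=P\cosh H-\sinh H$. On $[-R,R]$ we have $|\Phi|\le4E_k(U)$. On the disc, \eqref{eq:B2} gives $|\Phi|\le12e^{4k/\lambda}$. Finally, $|\Phi(iy_0)|=1$. By \eqref{eq:two}, $4E_k(U)\ge(12e^{4k/\lambda})^{-1/\vartheta_0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logistic}(b)]
The upper bound follows from part (a). The rules of $\Pi_\kappa$ are equicontinuous, and the class is closed under negating the last rule. Hence \eqref{eq:exponent} applies to both exponents. Taking $q_M=q$ and using Lemma~\ref{lem:approx}(a) gives $\alpha\ge\beta_\circ\lambda/3$. Taking $q_M(u)=u$ and using Lemma~\ref{lem:approx}(b) gives $\alpha\ge\lambda\log(c_1/\epsilon)/C_1$. Together, these imply
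\[
\lambda\{\beta_\circ+\log(1/\epsilon)\}\le\{3+C_1+3|\log c_1|\}\,\alpha .
\]
The left side equals $\mu\Lambda(\beta_\circ)$, and $\mu\ge0.96$.
\end{proof}

\section{Proof of Theorem~\ref{thm:horizon}}\label{a:horizon}

Write $\tau(y)=\tanh(\kappa y)$ and $m^\ast=m^\ast(\kappa)$.

\subsection{Accuracy above the critical value}

\noindent\textbf{Step 1: A damped rule.}
We approximate $\tau$ by a Lipschitz function, using a classical device \citep[see][]{korneichuk1991}. Fix $m\in(m^\ast,\epsilon)$, so that $\tau(m)<m$. Put $\varrho=\tau'(m)$ and $a=\tau(m)-\varrho m$. Concavity of $\tau$ on $[0,\infty)$ gives $0<\varrho\le\tau(m)/m<1$ and $\tau(v)\le a+\varrho v$ for $v\ge0$. Also $0\le a<(1-\varrho)m$. The identity
\[
\tanh v-\tanh v'=\frac{2\sinh(v-v')}{\cosh(v+v')+\cosh(v-v')}
\]
yields $|\tau(x)-\tau(y)|\le2\tau(|x-y|/2)\le2a+\varrho|x-y|$. It follows that
\[
f(x)=a+\min_{|y|\le1}\{\tau(y)+\varrho|x-y|\}
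\]
is $\varrho$-Lipschitz and satisfies $\|f-\tau\|\le a$. Both properties survive truncating $f$ to $[-1,1]$. By Weierstrass's theorem, there is a polynomial $P:[-1,1]\to[-1,1]$ within $(1-\varrho)m-a$ of the truncated function. Therefore
\begin{equation}\label{eq:damped}
|\tau(y)-P(y')|\le(1-\varrho)m+\varrho|y-y'|,\qquad y,y'\in[-1,1].
\end{equation}

\medskip\noindent\textbf{Step 2: Comparing the values.}
Fix an integer $M_0$ such that $m+2\varrho^{M_0/K-1}<\epsilon$, and suppose that $M\ge M_0$. Condition on the observed path, and consider two hypothetical treatment paths. The path $W'$ follows $\pi_\kappa$ after period $t-M$. The path $W''$ agrees with the observed path through period $t-M_0$ and then follows the rule $P$. Let $V_t''$ be the expected average outcome in period $t$ under $W''$.

Couple the last $M_0$ periods by common uniform variables. The conditional expectation of $|W'_{ri}-W''_{ri}|$ is then the absolute difference of the two treatment means. Let $\Delta_r=\max_i\E|W'_{ri}-W''_{ri}|\le2$, with $\Delta_r=0$ for $r\le0$. The coefficients of each outcome have $\ell_1$ norm at most one, so \eqref{eq:damped} gives
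\[
\Delta_r\le(1-\varrho)m+\varrho\max_{1\le j\le K}\Delta_{r-j},\qquad t-M_0<r\le t .
\]
By induction, $\Delta_r\le m+2\varrho^{(r-t+M_0)/K}$ for all $r\le t$. Hence
\[
|V_t(\pi_\kappa)-V_t''|\le\max_{0\le j<K}\Delta_{t-j}\le m+2\varrho^{M_0/K-1}<\epsilon .
\]

\medskip\noindent\textbf{Step 3: Estimation.}
Let $k=\max\{1,\deg P\}$. Each backward step under the rule $P$ multiplies the total degree of the continuation value by at most $k$. By Lemma~\ref{lem:weights},
\[
\lY_t\prod_{j=0}^{M_0-1}\rho_{t-j}^{(k^j)}\big(P(\bm Y_{t-j-1})\big)
\]
has conditional mean $V_t''$ given $\lW_{t-M_0}$. Its second moment is at most $(5n/\eta)^{M_0k^{M_0}}$. Average it over $t=M,\dots,T$ and apply \eqref{eq:avg} with $M_0$ in place of $M$. Since $m$, $k$, and $M_0$ depend only on $(\kappa,K,\epsilon)$, this proves (a) for $M\ge M_0$. The finitely many smaller values of $M$ are covered by Theorem~\ref{thm:logistic}(a), with slope $\max\{\kappa,2\}$ and accuracy $\min\{\epsilon,1/20\}$. \qed

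\subsection{Accuracy below the critical value}

The same application of Theorem~\ref{thm:logistic}(a) gives the upper bound in (b). For the lower bound, take every $q_s$ in \eqref{eq:G} to be the identity. Then $G=G_{\pi_\kappa}$ is the $(M-1)$-fold iterate of $\tau$ evaluated at $\mu x$, where $\mu=\tau(1)\ge m^\ast$.

Fix $a_0\in(\epsilon,m^\ast)$, and let $a_{j+1}=\tau^{-1}(a_j)=\kappa^{-1}\operatorname{artanh}a_j$. The map $\tau^{-1}$ is convex on $[0,1)$ and $a_1<a_0$, so $a_j\le a_0(a_1/a_0)^j$. Moreover, $a_{j+1}\le\kappa^{-1}a_j/(1-a_j^2)$, and $\prod_j(1-a_j^2)^{-1}$ converges. Thus $a_j\le C_2\kappa^{-j}$, where $C_2$ depends only on $\kappa$ and $a_0$.

The point $x_0=a_{M-1}/\mu$ lies in $(0,1)$ and satisfies $G(\pm x_0)=\pm a_0$. Suppose that $\|P-G\|\le\epsilon$ and $\deg P\le k$. Then $\|P\|\le2$, and \eqref{eq:B1} gives
\[
2(a_0-\epsilon)\le P(x_0)-P(-x_0)\le4k\arcsin x_0\le2\pi kC_2\kappa^{-(M-1)}/\mu .
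\]
Hence $E_k(G)>\epsilon$ for all $k<c\kappa^M$, with $c=\mu(a_0-\epsilon)/(\pi C_2\kappa)$. The environments in Proposition~\ref{prop:lower} have memory one, so \eqref{eq:exponent} gives $\aev(\pi_\kappa,\epsilon)\ge c\kappa^M$. \qed

\end{document}
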